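# Local Eavesdropping on the Consensus + Projection Algorithm in Four or More Unknowns: Universality and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus + projection algorithm, each of $n$ nodes holds one private linear equation in $m$ unknowns, and the nodes exchange states until they agree on a solution. Liu, Wu, Manchester and Shi showed that a node watching its neighbors can confine the private equations to an explicit candidate set, and suggested that nonlinear constraints might reduce this set to one point. We show how badly this can fail in the worst case. Our results hold for every fixed $m\ge4$, on trees of diameter four with suitably chosen weights, and with stable, controllable and observable dynamics. First, modulo the symmetries of the network, the candidate set can be homeomorphic to any nonempty zero set of trigonometric polynomials, even against active probing. Second, deciding whether any ambiguity remains is complete for the existential theory of the reals. When none remains, approximate recovery in randomized polynomial time would still imply $\mathrm{NP}=\mathrm{RP}$. Third, with bounded probing signals and worst-case measurement errors, recovering uniquely determined equations can require $2^{\Omega(\sqrt n)}$ correct bits per measurement, however long the eavesdropper listens.

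## 1 Introduction

Solving a system of linear equations whose rows are spread over a network is a basic task of distributed computation. Consensus-based solvers accomplish it without transmitting any row: each node averages its state with those of its neighbors and moves toward its own hyperplane [2, 3].

The rows nevertheless shape the trajectories. Liu, Wu, Manchester and Shi [1] showed that, for the consensus + projection algorithm, an eavesdropper who sees all states recovers all rows from almost every initial condition. They also studied a local eavesdropper, which occupies one node and sees only its neighborhood. Their Theorems 3 and 4 show that it can identify the dynamics up to a change of coordinates, and thereby confine the equation to a set $\mathscr E^\dagger$ of candidates.

Two questions remain after those theorems. The authors of [1] suggest that the rank-one structure of the unknown blocks might single out one candidate. They also report that a numerical search for it generally stops at local minima. Can the theorems be strengthened to unique recovery? When recovery is unique, can it be carried out efficiently?

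In this paper we answer both questions negatively, for reasons that go beyond network symmetry or lack of observability. For every fixed number $m\ge4$ of unknowns, we construct instances on trees of diameter four that satisfy the hypotheses of both theorems and have the following properties.

- Modulo the symmetries of the network, $\mathscr E^\dagger$ can be homeomorphic to any nonempty zero set of trigonometric polynomials. Its components can therefore be copies of any closed connected smooth manifold.
- Deciding whether $\mathscr E^\dagger$ has more than one point modulo symmetry is $\exists\mathbb R$-complete. When it has only one, no randomized polynomial-time algorithm can always approximate that point, unless $\mathrm{NP}=\mathrm{RP}$.
- Two equations can be far apart, and each uniquely determined modulo symmetry, while their responses to bounded inputs differ by at most $2^{-2^{\Omega(\sqrt n)}}$ at all times.

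These are worst-case statements, with weights chosen by the construction. The main difficulty is to control all candidates, since an unintended one could place arbitrary equations at the hidden nodes. We use eigenvalues that can occur only when certain equations are exactly orthogonal.

Section 2 fixes the model and discusses earlier work. Section 3 states the theorems, Section 4 describes the construction behind them, and Section 5 concludes. All proofs are in the appendices.

**Notation.** A *line* is a one-dimensional linear subspace, and $\langle v\rangle$ is the line spanned by $v$. The standard basis vectors are $e_1,e_2,\dots$, and $\mathbb R^d$ is identified with the span of the first $d$ of them. We write $\|\cdot\|$ for the Euclidean and spectral norms, $1_S$ for the indicator of a set $S$, and $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. Implied constants and polynomial bounds may depend on $m$.

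## 2 Local Eavesdroppers in Distributed Linear Equation Solvers

### 2.1 The Consensus + Projection Algorithm

Node $i$ of a connected graph on $n$ nodes holds an equation $H_i^\top y=z_i$ with $0\neq H_i\in\mathbb R^m$. The whole system $\mathcal E$ has a unique solution $y^*$. Let $W=[w_{ij}]$ be a symmetric stochastic matrix with positive diagonal, whose positive off-diagonal entries mark the edges. The consensus + projection algorithm (CPA) with step size $\alpha>0$ is
$$x_i(t+1)=\sum_j w_{ij}x_j(t)+\alpha\big(\mathcal P_i(x_i(t))-x_i(t)\big),$$
where $\mathcal P_i$ is the orthogonal projection onto the hyperplane of node $i$.

Following [1], we treat $W$, $\alpha$ and $y^*$ as public and ignore the scaling of rows. An equation is then a tuple of *normal lines* $(\langle H_1\rangle,\dots,\langle H_n\rangle)\in(\mathbb{RP}^{m-1})^n$. The value of $y^*$ plays no role in our constructions, where it may be any fixed integer vector.

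Let $P_i$ be the orthogonal projector onto $\langle H_i\rangle$, and put $\gamma(t)=x(t)-\mathbf 1\otimes y^*$. An eavesdropper at node $o$ faces the system
$$\gamma(t+1)=F\gamma(t)+Br(t),\qquad F=W\otimes I_m-\alpha\operatorname{diag}(P_1,\dots,P_n),\qquad B=e_o\otimes I_m .$$
It observes $C\gamma(t)$, where $C$ selects the states of $o$ and its neighbors. A passive eavesdropper has $r=0$. An active one may choose $r(t)$ from its observations so far.

### 2.2 Candidate Sets

The procedures of [1] return a pair $(F_*,C_*)$ similar to $(F,C)$. The equations compatible with this pair, in the sense displayed after Theorem 4 of [1], form the following set.

**Definition 1.** The *candidate set* $\mathscr E^\dagger(\mathcal E)$ consists of the equations $\mathcal E'$ with solution $y^*$ whose matrix $F'$ satisfies
$$F'T=TF,\qquad CT=C \tag{1}$$
for some invertible $T$. If $T$ can be chosen orthogonal, we call $\mathcal E$ and $\mathcal E'$ *indistinguishable*.

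An orthogonal $T$ in (1) also satisfies $TB=B$. Hence $\mathcal E$ started at $\gamma(0)$ and $\mathcal E'$ started at $T\gamma(0)$ give identical observations under every active strategy. For an isotropic Gaussian $\gamma(0)$, the two observation processes have the same law.

**Definition 2.** An instance $(W,\alpha,o,\mathcal E)$ is *regular* if $F$ has $nm$ distinct eigenvalues in $(-1,1)$, the pair $(F,B)$ is controllable, and the pair $(F,C)$ is observable.

Distinct eigenvalues give $nm$ linearly independent states from almost every initial condition. Regular instances therefore meet the hypotheses of both the passive and the active theorem of [1].

**Definition 3.** A *relabeling* of $\mathcal E$ is obtained by permuting its rows with a permutation that preserves $W$ and fixes every observed node. A tuple of $n$ lines *recovers* $\mathcal E$ if, for some relabeling, each line makes an angle less than $\pi/8$ with the corresponding normal line.

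Relabelings are always indistinguishable. We call $\mathcal E$ *determined* if it has no other candidates.

### 2.3 Related Works

The closest work is [1], whose questions we take up. Later reconstruction attacks on distributed algorithms include the linear-algebraic attacks of El Mrini, Cyffers and Bellet [4] and the lattice attacks of Yu, Ji, Bjerva and Li [5]. Gade, Liu and Vaidya [6] protect linear equations by changing the solver. Here the solver is unchanged, and the private data enter through its state matrix.

For undirected networks, van Waarde, Tesi and Camlibel [7] give a sufficient condition for identifiability in terms of zero forcing. Passing from a black-box realization to a structured one is a familiar nonconvex problem [8]. Hardness is known for other model classes, such as piecewise affine systems [9] and hidden Markov models [10]. Those results do not cover the CPA, where all couplings are known and each node contributes only a rank-one orthogonal projector. We know of no earlier universality, hardness or precision lower bound for this problem.

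Several tools are borrowed. Theorem 1 is modeled on the universality theorems of Mnëv [11] and of Kapovich and Millson [12], and encoding arithmetic by projective incidences goes back to von Staudt. Our frame systems are a sparse real variant of the quantum Latin squares of Musto and Vicary [13]. Repeated squaring as a source of exponential precision appears in [14]. Our contribution is to do arithmetic with frame systems, and to realize their solution spaces exactly as candidate sets of regular instances.

## 3 Limits of Local Eavesdropping

### 3.1 Universality of the Candidate Set

**Theorem 1.** *Fix $m\ge4$. Let $X\subset\mathbb T^N$ be the common zero set of finitely many real trigonometric polynomials, and suppose $X\neq\emptyset$. There is a regular instance on a tree of diameter four, with rational $W$ and $\alpha$, such that:*

*(i) $\mathscr E^\dagger(\mathcal E)$ is homeomorphic to a finite disjoint union of copies of $X$, and its quotient by relabeling is homeomorphic to $X$;*

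*(ii) all members of $\mathscr E^\dagger(\mathcal E)$ are indistinguishable.*

By (ii), on these instances the sets found in [1] cannot be reduced by any other method, passive or active.

**Example 1.** The equation $\cos\theta_1+\cos\theta_2+\cos\theta_3=0$ gives an instance whose candidates, modulo relabeling, form a surface of genus three.

More generally, scale a nonempty compact real algebraic set $Y$ into $(-1,1)^N$. Substituting $\cos\theta_i$ for the $i$-th coordinate gives a set $X$ consisting of $2^N$ disjoint copies of $Y$. By the Nash–Tognoli theorem [15], every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. So every closed connected smooth manifold occurs as the common homeomorphism type of the components of a candidate set.

### 3.2 Computational Lower Bounds

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. It contains NP.

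**Theorem 2.** *Fix $m\ge4$, and consider regular instances with rational data on trees of diameter four.*

*(i) Given an instance, it is $\exists\mathbb R$-complete to decide whether $\mathcal E$ fails to be determined.*

*(ii) Suppose a randomized polynomial-time algorithm receives $W,\alpha,o,y^*$ and a rational triple similar to $(F,B,C)$. Suppose it recovers $\mathcal E$ with probability at least $1/2$ whenever $\mathcal E$ is determined. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the coefficients of $\mathcal E$ are promised to be integers bounded by a certain polynomial in $n$.*

Thus, unless $\mathrm{NP}=\mathrm{RP}$, no efficient method can replace the local search in Example 4 of [1] and succeed on all determined instances with $m\ge 4$.

### 3.3 A Precision Lower Bound

The next bound needs no complexity assumption.

**Theorem 3.** *Fix $m\ge4$. There is $\eta>0$ such that, for infinitely many $n$, there are two regular instances $\mathcal E,\mathcal E'$ on an $n$-node tree of diameter four, with the same $W,\alpha,o,y^*$, satisfying the following.*

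*(i) Both equations are determined, and no tuple of lines recovers both.*

*(ii) There is an orthogonal $T$ with $CT=C$ and the following property. If $\|\gamma(0)\|\le1$, $\gamma'(0)=T\gamma(0)$, and both systems receive the same input with $\sup_t\|r(t)\|\le1$, then*
$$\sup_{t\ge0}\|C\gamma(t)-C\gamma'(t)\|\le 2^{-2^{\eta\sqrt n}} .$$

*(iii) The step size, the nonzero weights, and the gaps $1-\|F\|$ and $1-\|F'\|$ are all at least $1/\mathrm{poly}(n)$.*

Measurement errors of the size in (ii) can make the two records identical, even under adaptive probing. An eavesdropper with bounded inputs that must succeed on both equations therefore needs $2^{\Omega(\sqrt n)}$ correct bits per measurement. By (iii), the solver itself gains a bit of accuracy in polynomially many steps. The coefficients of $\mathcal E'$ are very long rationals, so the bound concerns eavesdroppers with no prior limit on coefficient length.

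## 4 Hiding a Computation in a Network

### 4.1 Frame Systems

**Definition 4.** A *frame system* in $\mathbb R^d$ is a finite simple bipartite graph without isolated vertices, together with a subspace $V_v\subset\mathbb R^d$ of dimension $\deg v$ at each vertex $v$. The two sides are called *rows* and *columns*. A *solution* assigns a line to each edge so that the lines at each vertex $v$ are pairwise orthogonal and span $V_v$. The system is *normalized* if it has at least two rows, every row has $V_v=\mathbb R^d$, and no two rows have the same set of neighbors.

A *program* has inputs $\theta\in\mathbb T^N$ with $N\ge1$. Starting from $\cos\theta_i$, $\sin\theta_i$ and real constants, it computes further values by additions and multiplications, and tests some values for equality with constants. It *accepts* $\theta$ if all tests pass. Its length counts inputs, constants, operations and tests.

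**Proposition 1.** *Fix $d\ge3$. A program of length $s$ yields a normalized frame system in $\mathbb R^d$ with $O(s)$ vertices whose solution space is homeomorphic to the set of accepted inputs. Moreover:*

*(i) Each value $v$ of the program appears, as the line $\langle ve_1+e_2\rangle$, on an edge that does not depend on the input.*

*(ii) Changing the constant $\tau$ of a test changes only two subspaces. They belong to columns, and they are $\langle\tau e_1+e_2\rangle$ and $\langle e_1-\tau e_2\rangle$.*

*(iii) For rational constants, the subspaces are rational and the construction takes polynomial time. Suppose also that an accepted input lies in $\{0,\pi\}^N$, and that all constants and values lie in a fixed finite set of rationals. Then the lines of its solution lie in a fixed finite set of rational lines, and can be computed from that input in polynomial time.*

### 4.2 The Network

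Take a normalized frame system in $\mathbb R^{m-1}$ with rows $1,\dots,k$ and columns $1,\dots,L$. Let $D_a$ be the set of columns adjacent to row $a$, so $|D_a|=m-1$. We build a tree with integer edge weights.

1. The eavesdropper $o$ is joined to a *hub* $u$ with weight $1$.
2. Each row $a$ has a *branch*. Its root $(a,0)$ is joined to $u$ with weight $b$, and to leaves $(a,c)$, $1\le c\le L$, with weights $\omega_c=2c$. The integer $b$ depends only on $L$ and $m$, and is chosen in Lemma 1.
3. There are $q=m+m(1+k(L+1))$ further leaves, called *probes*. Probe $j$ is joined to $o$ with weight $\mu_j=2kb+2+2j$.

Let $\Lambda$ be the weighted Laplacian and $\Delta$ the largest weighted degree. Set
$$\alpha=\frac1{2\Delta+2},\qquad W=I-\alpha\Lambda .$$
The tree has diameter four and $n=O(kL)$ nodes. Its relabelings are exactly the $k!$ permutations of the branches.

Fix nonzero $h_1,\dots,h_m\in\mathbb R^m$. A solution $\xi$ of the frame system defines an equation $\mathcal E_\xi$ as follows. For $c\in D_a$, leaf $(a,c)$ receives the line that $\xi$ assigns to the edge $ac$. Probe $j\le m$ receives $\langle h_j\rangle$. Every other node receives $\langle e_m\rangle$.

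**Proposition 2.** *Fix $m\geq4$, and suppose the frame system has a solution.*

*(i) For every solution $\xi$, the set $\mathscr E^\dagger(\mathcal E_\xi)$ consists exactly of the relabelings of the equations $\mathcal E_{\xi'}$, where $\xi'$ ranges over all solutions. All of these are indistinguishable.*

*(ii) We have $1/\alpha\le\mathrm{poly}(n)$ and $\|F\|\le1-\alpha/(9nm)$. There is a nonzero polynomial $\chi$ in the entries of $h=(h_1,\dots,h_m)$ such that every $\mathcal E_\xi$ is regular when $\chi(h)\neq0$.*

*(iii) If the subspaces are rational, the following can be computed in polynomial time without knowing a solution: $W$, $\alpha$, a polynomially bounded integer choice of $h$ with $\chi(h)\ne0$, and a rational triple similar to $(F,B,C)$.*

Informally, each branch splits into $m$ scalar systems, one for each line of an orthogonal frame. The scalar system along the line at leaf $c\in D_a$ is the same in every branch that uses column $c$. The hub therefore learns only the sum of the projectors onto those lines. The probes help the eavesdropper: they make the spectrum simple and exclude unintended candidates.

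**Example 2.** Let $m=4$, $D_1=\{1,2,3\}$ and $D_2=\{1,2,4\}$. Give columns $1,2$ the subspace $\mathbb R^2$, and columns $3,4$ the subspace $\langle e_3\rangle$. The equations $\mathcal E_\xi$ have the following normal lines, where $\ell$ is any line in $\mathbb R^2$ and $\ell^\perp$ is its complement there.

| | root | leaf 1 | leaf 2 | leaf 3 | leaf 4 |
|---|---|---|---|---|---|
| branch 1 | $\langle e_4\rangle$ | $\ell$ | $\ell^\perp$ | $\langle e_3\rangle$ | $\langle e_4\rangle$ |
| branch 2 | $\langle e_4\rangle$ | $\ell^\perp$ | $\ell$ | $\langle e_4\rangle$ | $\langle e_3\rangle$ |

The candidate set consists of two circles, which are exchanged by swapping the branches.

## 5 Conclusions

For $m\ge4$, the local eavesdropping theorems of [1] cannot be strengthened, under their own hypotheses, to recovery that is unique up to symmetry or that needs only polynomially many bits of precision. Unless $\mathrm{NP}=\mathrm{RP}$, they cannot be strengthened to efficient recovery of determined equations either.

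Our instances are specially built, and they give no privacy guarantee for typical data. The cases $m=2,3$ remain open, because the construction uses three dimensions for arithmetic and a fourth for the unused leaves.

## Appendices

### A. Proof of Proposition 1

We pass through an intermediate object. A *planar system* has variables $p$, each a line in a prescribed plane $V(p)\subset\mathbb R^3$, and constraints of three types:

- (U) $p$ equals a prescribed line of $V(p)$;
- (B) $p\perp p'$, where $V(p)\ne V(p')$;
- (T) three distinct variables lie in a common plane.

We require each variable to occur in at least one constraint, and in at most one of type (T). We also require that in no solution are the three lines of a (T) constraint all equal.

**Step 1. From programs to planar systems.** For $t=[t_1:t_0]\in\mathbb{RP}^1=\mathbb R\cup\{\infty\}$, define four *scales*
$$\sigma_1(t)=\langle(t_1,t_0,0)\rangle,\quad \sigma_2(t)=\langle(t_1,0,t_0)\rangle,\quad \sigma_3(t)=\langle(t_1,t_0,t_0)\rangle,\quad \sigma_4(t)=\langle(0,t_0,-t_1)\rangle .$$
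Each scale parametrizes the lines of a plane. Expanding determinants gives
$$\sigma_1(x),\sigma_2(y),\sigma_3(z)\text{ are coplanar}\iff z_1x_0y_0=z_0(x_1y_0+x_0y_1), \tag{2}$$
$$\sigma_1(z),\sigma_2(x),\sigma_4(y)\text{ are coplanar}\iff z_1x_0y_0=z_0x_1y_1. \tag{3}$$
The three lines in (2) can coincide only if $x=y=\infty$. Those in (3) never all coincide.

*Copying.* The vector $(1,2,3)$ is neither parallel nor orthogonal to the normal of any scale plane. So the inner product pairs the plane $V_*=(1,2,3)^\perp$ nondegenerately with each scale plane. If $p,p'$ lie on the same scale and $p_*\subset V_*$, the constraints $p\perp p_*$ and $p_*\perp p'$ determine $p_*$ and force $p'=p$. We impose every (T) constraint on fresh copies.

*Changing scale.* Fixing $y=0$ in (2) transfers a value between $\sigma_1$ and $\sigma_3$. Fixing $x=0$ transfers it between $\sigma_2$ and $\sigma_3$. Fixing $x=1$ in (3) transfers it between $\sigma_1$ and $\sigma_4$. These transfers are bijective on all of $\mathbb{RP}^1$. We store every value on $\sigma_1$.

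*Arithmetic.* Relation (2) determines $z=x+y$ unless $x=y=\infty$. Relation (3) determines $z=xy$ unless $\{x,y\}=\{0,\infty\}$. With $z=1$, it determines $y=1/x$ for every $x$.

Represent the input $\theta_i$ by a free variable $t=\tan(\theta_i/2)\in\mathbb{RP}^1$, and compute
$$\cos\theta_i=2(1+t\cdot t)^{-1}-1,\qquad \sin\theta_i=2(t+t^{-1})^{-1}.$$
No excluded case occurs for any $t\in\mathbb{RP}^1$, and both results are finite. The remaining operations of the program involve finite values only. Constants and tests become (U) constraints.

By induction along the program, the inputs determine all variables, and no (T) constraint has three equal lines. The solutions of the planar system thus correspond bijectively to the accepted inputs.

**Step 2. From planar systems to frame systems.** Replace each constraint by a small graph in which each of its variables has a *row port* and a *column port*.

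- For (U), take one row and one column, both with the prescribed line as subspace. They are the two ports.
- For (B), take one row and one column joined by an edge, both with subspace $\mathbb R^3$. They are the ports of both variables.
- For (T) on $p_1,p_2,p_3$, take a hexagon $R_1C_1R_2C_2R_3C_3$ with all subspaces $\mathbb R^3$. The ports of $p_i$ are the row $R_i$ and the column $C_i$.

Order the occurrences of each variable $p$ cyclically. Join the row port of each occurrence to the column port of the next by a *wire*, that is, a path of three edges whose two inner vertices have subspace $V(p)$. The result is a frame system in $\mathbb R^3$.

Consider a solution. The two end edges of a wire carry the same line of $V(p)$, since both are orthogonal to the middle line within $V(p)$. At an occurrence of $p$, let $p^+$ and $p^-$ be the wire lines at the row port and the column port.

At a (U) constraint, both equal the prescribed line. At a (B) constraint on $p,p'$, let $\rho$ be the line on the joining edge. Then
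$$\rho^\perp=p^+\oplus p'^+=p^-\oplus p'^-$$
as orthogonal sums. The plane $\rho^\perp$ differs from one of $V(p),V(p')$, say from $V(p)$. Hence $p^+=\rho^\perp\cap V(p)=p^-$, and therefore $p'^+=p'^-$.

Each variable has at most one other occurrence. Going around its cycle shows that all its lines $p^\pm$ are equal. These common lines satisfy the (U) and (B) constraints.

In a hexagon, let $s_i$ be the line on $R_iC_i$. The other hexagon edge at $R_i$ and the other hexagon edge at $C_i$ both carry $(p_i\oplus s_i)^\perp$. So the three edges $C_iR_{i+1}$, with indices modulo 3, carry one line $\rho$, orthogonal to $p_1,p_2,p_3$. The (T) constraint follows.

Conversely, a solution of the planar system extends in exactly one way. The middle line of a wire is the complement of $p$ in $V(p)$. In (B), $\rho=(p\oplus p')^\perp$. In (T), the $p_i$ span a plane, $\rho$ is its normal, and $s_i=(p_i\oplus\rho)^\perp$.

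Reading off the inputs is therefore a continuous bijection from the compact solution space onto the accepted set. Hence it is a homeomorphism.

**Step 3. Normalization.** For each row $v$, choose an orthogonal basis of the complement of $V_v$ in $\mathbb R^d$, rational when $V_v$ is. For each basis vector, attach to $v$ a new column of degree one with that line as subspace. Then replace $V_v$ by $\mathbb R^d$. This does not change the solution space. For $V_v=\sigma_1(\tau)$ we use the basis $e_1-\tau e_2,e_3,\dots,e_d$, which gives (ii).

A row of original degree at most two now has a column adjacent to no other row. A row of original degree three is adjacent to a wire column whose only other neighbor has original degree two. So distinct rows have distinct neighbor sets, and the system is normalized.

The size bound and (i) are immediate from the construction. Every line used in Step 2 is obtained from scale lines and the five fixed plane normals by a bounded number of cross products. This gives (iii). ∎

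### B. Proof of Proposition 2

For any equation on the tree, write $F=I-\alpha K$ with $K=\Lambda\otimes I_m+\operatorname{diag}(P_i)$. Let $J_a$ be the principal submatrix of $K$ on branch $a$, let $J=\operatorname{diag}(J_1,\dots,J_k)$, and let $R$ be the map that sums the $k$ root states. Listing $o$ and the probes first, we have
$$K=\begin{bmatrix}K_1&-G\\-G^\top&K_2\end{bmatrix},\qquad K_2=\begin{bmatrix}(kb+1)I+P_u&-bR\\-bR^\top&J\end{bmatrix}, \tag{4}$$
where the only nonzero block of $G$ is an identity in position $(o,u)$. Let $C_u$ select the hub state in the space of $K_2$.

For $S\subset\{0,\dots,L\}$, let $A_S$ be the symmetric $(L+1)\times(L+1)$ matrix whose nonzero entries are, for $c\ge1$,
$$(A_S)_{00}=b+\sum_l\omega_l+1_S(0),\qquad (A_S)_{cc}=\omega_c+1_S(c),\qquad (A_S)_{0c}=(A_S)_{c0}=-\omega_c .$$
The Schur complement of $A_S-\zeta I$ on coordinate $0$ is
$$f_S(\zeta)=b+\sum_{c=1}^L\omega_c+1_S(0)-\zeta-\sum_{c=1}^L\frac{\omega_c^2}{\omega_c+1_S(c)-\zeta}=f_\emptyset(\zeta)+\sum_{c\in S}g_c(\zeta),$$
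where
$$g_0=1,\qquad g_c(\zeta)=\frac{\omega_c^2}{(\omega_c-\zeta)(\omega_c+1-\zeta)}\quad(c\ge1).$$

For a projector $P$ we have $(sI+P)^{-1}=I/s-P/(s(s+1))$. So the Schur complement of $J_a-\zeta I$ on its root is
$$M_a(\zeta)=f_\emptyset(\zeta)I+\sum_{c=0}^Lg_c(\zeta)P_{a,c},\qquad\text{and}\qquad R(J-\zeta I)^{-1}R^\top=\sum_aM_a(\zeta)^{-1}. \tag{5}$$

For $D\subset\{1,\dots,L\}$, write $\bar D=\{0,\dots,L\}\setminus D$. Let $\mathcal S$ consist of the singletons $\{c\}$ with $c\ge1$ and of all sets $\bar D$ with $|D|=m-1$.

**Lemma 1.** *Every eigenvector of $A_S$ has a nonzero entry in position $0$. The eigenvalues of $A_S$ are simple and are the zeros of $f_S$. There is an integer $b>\sum_c\omega_c^2$, bounded by a polynomial in $L$ and computable in polynomial time, for which the matrices $A_S$, $S\in\mathcal S$, have pairwise disjoint spectra.*

*Proof.* The diagonal entries in positions $1,\dots,L$ are distinct. An eigenvector vanishing in position $0$ is therefore supported on at most one position, and row $0$ forces it to vanish there too. Hence the eigenvalues are simple, and each is a pole of $[(A_S-\zeta I)^{-1}]_{00}=1/f_S$.

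The functions $g_0,\dots,g_L$ are linearly independent, as their poles show. So for $S\ne S'$, the function $f_S-f_{S'}$ is nonzero. It does not depend on $b$, and it has at most $2L$ zeros. A common eigenvalue must be one of these zeros, and each of them is a zero of $f_S$ for at most one $b$.

Thus at most $2L|\mathcal S|^2$ values of $b$ fail. Since $|\mathcal S|\le L+L^{m-1}$, we can test successive integers by computing gcds of characteristic polynomials. ∎

Call a leaf of a branch *isolated* if its normal line is orthogonal to the normal lines of all other nodes of that branch, including the root. The next lemma shows that the spectrum counts isolated leaves.

**Lemma 2.** *There are numbers $\lambda_c\in(\omega_c,\omega_c+1)$, $1\le c\le L$, such that the following holds for every equation on the tree. The multiplicity of $\lambda_c$ as an eigenvalue of $J_a$ is $1$ if leaf $(a,c)$ is isolated, and $0$ otherwise.*

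*Proof.* The function $f_{\{c\}}$ is continuous on $[\omega_c,\omega_c+1)$. At the left end it is at least $b-\sum_l\omega_l^2>0$, and at the right end it tends to $-\infty$. Let $\lambda_c$ be a zero in between.

We have $g_c(\lambda_c)<0$, and $g_l(\lambda_c)>0$ for all $l\ne c$, including $l=0$. Since $f_\emptyset(\lambda_c)=-g_c(\lambda_c)$, formula (5) gives
$$M_a(\lambda_c)=|g_c(\lambda_c)|\,(I-P_{a,c})+\sum_{l\ne c}g_l(\lambda_c)P_{a,l}.$$
All terms are positive semidefinite. So the kernel consists of the vectors that lie in the normal line of $(a,c)$ and are orthogonal to all other normal lines of the branch.

As $\lambda_c$ is not an integer, the leaf blocks of $J_a-\lambda_cI$ are invertible. Hence $\dim\ker(J_a-\lambda_cI)=\dim\ker M_a(\lambda_c)$. ∎

The proof of the proposition now takes six steps.

**Step 1. A normal form.** Consider $\mathcal E_\xi$. For branch $a$, put $Q_{a,\{c\}}=P_{a,c}$ for $c\in D_a$, put $Q_{a,\bar D_a}=e_me_m^\top$, and put $Q_{a,S}=0$ for all other $S$. Then
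$$\sum_SQ_{a,S}=I,\qquad J_a=\sum_SA_S\otimes Q_{a,S}.$$

Let $V_{\{c\}}$ be the subspace of column $c$, and let $V_{\bar D_a}=\langle e_m\rangle$. For each of these sets $S$, the ranges of the $Q_{a,S}$ form an orthogonal decomposition of $V_S$. For singletons this is the column condition. For $\bar D_a$ it holds because the sets $D_a$ are distinct.

It follows that
$$U:(x^a)_a\longmapsto\Big(\sum_a(I\otimes Q_{a,S})x^a\Big)_S$$
is an isometry from the space of branch states onto the external direct sum $\bigoplus_S\mathbb R^{L+1}\otimes V_S$. It transforms $J$ and $R$ into
$$\hat J=\bigoplus_SA_S\otimes I_{V_S},\qquad \hat R\,(y_S)_S=\sum_Sy_{S,0}, \tag{6}$$
where $y_{S,0}\in V_S$ is the component of $y_S$ in position $0$.

Let $\hat K$ be the operator obtained by substituting (6) in (4). It does not depend on $\xi$, and the change of coordinates fixes the observed states. Hence all $\mathcal E_\xi$ and all their relabelings are indistinguishable.

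**Step 2. Observability.** By Lemma 1, an eigenvector of $\hat J$ has the form $\varphi\otimes v$ in a single summand, with $\varphi_0\neq0$. Its image under $\hat R$ is $\varphi_0v\ne0$. By (4), no eigenvector of $K_2$ vanishes at the hub. So $(K_2,C_u)$ is observable.

The hub and the branch nodes have weighted degree at most $kb+1$, so $\|K_2\|\le2kb+3<\mu_1$. The matrices $K_2$ and $\mu_jI+P_j$, $1\le j\le q$, therefore have pairwise disjoint spectra.

Suppose $Kx=\zeta x$ and $x_o=0$. The part of $x$ belonging to each of these matrices is zero or an eigenvector for $\zeta$, so at most one part is nonzero. Row $o$ reads $x_u+\sum_j\mu_jx_j=0$. Hence every $x_j$ and $x_u$ vanish, and observability of $(K_2,C_u)$ gives $x=0$. We have shown that
$$x\mapsto x_o\ \text{ is injective on every eigenspace of }K. \tag{7}$$
Since $F$ is symmetric, $(F,C)$ is observable and $(F,B)$ is controllable.

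**Step 3. What a candidate must preserve.** Let $\mathcal E'\in\mathscr E^\dagger(\mathcal E_\xi)$, and mark its matrices with primes. Inverting the matrix in (1), we obtain an invertible $T$ with $KT=TK'$ and $CT=C$.

The rows of $K$ belonging to $o$ and the probes involve observed nodes only. So these rows of $KT$ equal those of $K$, while these rows of $TK'$ equal those of $K'$. Thus $K_1'=K_1$.

Write $T=\begin{bmatrix}I&0\\Z&Y\end{bmatrix}$, where $C_uZ=0$ and $C_uY=C_u$. The lower blocks of $KT=TK'$ are
$$K_2Z-G^\top=ZK_1-YG^\top,\qquad K_2Y=YK_2'-ZG. \tag{8}$$
Let $Z_o$ and $Z_j$ be the block columns of $Z$. The column of probe $j$ in the first identity is
$$K_2Z_j=Z_j(\mu_jI+P_j)-\mu_jZ_o. \tag{9}$$

Fix $i\le m$. For $j>m$ we have $P_j=e_me_m^\top$. Put $\nu_j=\mu_j+1$ if $i=m$, and $\nu_j=\mu_j$ otherwise. Then (9) gives
$$0=C_uZ_je_i=\mu_j\,C_u(\nu_jI-K_2)^{-1}Z_oe_i .$$
So $C_u(\zeta I-K_2)^{-1}Z_oe_i$ vanishes at $q-m$ distinct points. The size of $K_2$ is exactly $q-m$. After multiplication by $\det(\zeta I-K_2)$, the entries of this function are polynomials of degree less than $q-m$, so they vanish identically. Observability gives $Z_oe_i=0$, and hence $Z_o=0$.

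Now (9) and the disjointness of spectra give $Z_j=0$ for all $j$. The first identity in (8) becomes $YG^\top=G^\top$. Together with $C_uY=C_u$, this means $Y=\operatorname{diag}(I,Y_1)$. The second identity yields
$$P_u'=P_u,\qquad JY_1=Y_1J',\qquad RY_1=R,\qquad Y_1R^\top=R^\top .$$
Therefore $\mathcal E'$ agrees with $\mathcal E_\xi$ outside the branches, $J'$ is similar to $J$, and by (5),
$$\sum_aM_a'(\zeta)^{-1}=\sum_aM_a(\zeta)^{-1}. \tag{10}$$

**Step 4. There are no unintended candidates.** By Lemma 2 and the similarity of $J$ and $J'$, the two equations have the same number of isolated leaves, namely $k(m-1)$.

The lines of the isolated leaves and of the root of a branch are pairwise orthogonal. So a branch has at most $m-1$ isolated leaves. Consequently every branch of $\mathcal E'$ has exactly $m-1$, say at the positions in $D_a'$. Its other normal lines are orthogonal to these $m-1$ lines, so they all equal the line of the root. By (5),
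$$M_a'(\zeta)^{-1}=\sum_{c\in D_a'}\frac{P'_{a,c}}{f_{\{c\}}(\zeta)}+\frac{P'_{a,0}}{f_{\bar D_a'}(\zeta)} .$$
The same formula holds without primes.

The functions $1/f_S$, $S\in\mathcal S$, have disjoint nonempty sets of poles by Lemma 1. We may therefore compare their coefficients in (10). For each $(m-1)$-set $D$, this gives
$$\sum_{a:\,D_a'=D}P'_{a,0}=\sum_{a:\,D_a=D}e_me_m^\top .$$
Taking traces shows that $(D_a')_a$ is a permutation of the distinct sets $D_a$. After relabeling, $D_a'=D_a$ and $P'_{a,0}=e_me_m^\top$. The isolated lines of branch $a$ are then pairwise orthogonal and span $\mathbb R^{m-1}$, which is the row condition.

The coefficient of $1/f_{\{c\}}$ shows that $\sum_{a:\,c\in D_a}P'_{a,c}$ is the orthogonal projector onto $V_{\{c\}}$. Comparing its trace with the trace of its square gives
$$\sum_{a\ne a'}\operatorname{tr}(P'_{a,c}P'_{a',c})=0,$$
where $a,a'$ range over the rows adjacent to $c$. Every term is nonnegative, so these lines are pairwise orthogonal and span $V_{\{c\}}$. This is the column condition.

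Thus the relabeled $\mathcal E'$ equals $\mathcal E_{\xi'}$ for a solution $\xi'$. With Step 1, this proves (i).

**Step 5. Regularity.** By Lemma 1, $\Delta$ is polynomially bounded, and so is $1/\alpha$.

Suppose $x^\top Kx\le1$. All edge weights are at least $1$ and the diameter is four, so $\|x_i-x_j\|\le2$ for all nodes $i,j$. The root and the isolated leaves of branch $1$ have orthogonal normal lines. The component of the root state along each of them is at most $2$ in absolute value, so the root state has norm at most $2\sqrt m$. Hence $\|x\|^2\le n(2+2\sqrt m)^2\le9nm$.

This shows $K\succeq I/(9nm)$. Also $\|K\|\le2\Delta+1<1/\alpha$. So the eigenvalues of $F$ lie in $(0,1-\alpha/(9nm)]$.

It remains to make them distinct. Among all bases $h_1,\dots,h_m$ of unit vectors, choose one that maximizes the number of distinct eigenvalues of $K$. Under small changes of $h$, no eigenvalue can split. Along any smooth such change, an eigenvalue $\zeta$ and its spectral projector $\Pi$ are therefore smooth. Differentiating $K\Pi=\zeta\Pi$ and multiplying by $\Pi$ on the left gives $\Pi\dot K\Pi=\dot\zeta\,\Pi$.

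Suppose an eigenspace $\mathcal U$ has dimension at least two. Rotate $h_j$ toward a unit vector $v\perp h_j$. The quadratic form of $\dot K$ is $2(h_j^\top x_j)(v^\top x_j)$. On $\mathcal U$ it is a multiple of $\|x\|^2$ and has a nontrivial zero, so it vanishes identically. As $v$ was arbitrary, either $h_j^\top x_j=0$ throughout $\mathcal U$, or $x_j\in\langle h_j\rangle$ throughout $\mathcal U$.

The row of probe $j$ reads $\mu_jx_o=((\mu_j-\zeta)I+P_j)x_j$. The second alternative would give $x_o\in\langle h_j\rangle$ throughout $\mathcal U$, contradicting (7). So the first holds, and it gives $h_j^\top x_o=0$ on $\mathcal U$. This is true for every $j\le m$, so $x_o=0$ on $\mathcal U$, again contradicting (7).

Hence some $h$ gives a simple spectrum. Let $\chi(h)$ be the discriminant of the characteristic polynomial of $\big(\prod_jh_j^\top h_j\big)K$. It is a nonzero polynomial of degree at most $d_0=2m(nm)^2$, and by Step 1 it does not depend on $\xi$. With Step 2, this proves (ii).

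**Step 6. Effectiveness.** The weights depend only on $k,L,m$, and are computable by Lemma 1. For integer $h$ and rational bases of the $V_S$, the operator $\hat K$ has a rational matrix that can be written down without a solution. Its characteristic polynomial gives $\chi(h)$.

A nonzero polynomial of degree at most $d_0$ cannot vanish on the whole grid $\{1,\dots,d_0+1\}^{m^2}$. For fixed $m$ this grid has polynomial size, so a search finds a suitable $h$. The matrix $I-\alpha\hat K$, with the unchanged input and output maps, is the required triple. ∎

### C. Proof of Theorem 1

A trigonometric polynomial is a polynomial in the $\cos\theta_i$ and $\sin\theta_i$, so some program accepts exactly $X$. Apply Proposition 1 with $d=m-1$, and then Proposition 2 with $\chi(h)\neq0$. Let $\mathcal E=\mathcal E_\xi$ for any solution $\xi$.

By Proposition 2(i), the candidates are indistinguishable, and each arises from a solution $\xi'$ and a permutation of the $k$ branches. The positions of the isolated leaves determine the permutation, because the sets $D_a$ are distinct. The lines at those leaves then determine $\xi'$.

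We obtain a continuous bijection from the compact space $\mathfrak S_k\times X$ onto $\mathscr E^\dagger(\mathcal E)$, where $\mathfrak S_k$ is the symmetric group. It is therefore a homeomorphism. Relabeling acts simply transitively on the first factor and trivially on the second, so the quotient is $X$. ∎

### D. Proof of Theorem 2

The test $\sin\theta=0$ turns an input $\theta$ into a bit $\beta=(1-\cos\theta)/2$. Each value of the bit comes from exactly one $\theta\in\{0,\pi\}$.

(i) Abrahamsen, Adamaszek and Miltzow [16] proved that the following problem is $\exists\mathbb R$-complete: decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^N$.

Write such a system as $\phi_j(x)=0$. Take a program with one bit $\beta$ and further inputs $\theta_1,\dots,\theta_N$. Put $x_i=\frac54+\frac34\cos\theta_i$, and test
$$(1-\beta)(1-\cos\theta_i)=0\ \text{ for all }i,\qquad \beta\,\phi_j(x)=0\ \text{ for all }j .$$
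The zero input is accepted. Another input is accepted if and only if the given system is solvable.

The values at the zero input lie in a fixed finite set of rationals. By Propositions 1(iii) and 2(iii), the corresponding regular rational instance can be computed in polynomial time. By Appendix C, it fails to be determined exactly when the system is solvable. This proves hardness.

For membership, quantify existentially over the normals of $\mathcal E'$, over $T$ and over its inverse, and impose (1). Record with $0/1$ variables which lines of $\mathcal E$ and $\mathcal E'$ coincide. Whether $\mathcal E'$ is a relabeling depends only on this record. It is an isomorphism question for labeled trees, and so is decidable in polynomial time. Its negation can therefore be expressed by a Boolean circuit of polynomial size and added to the sentence.

(ii) We use the theorem of Valiant and Vazirani [17]. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

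Given such a formula, represent its variables by bits, negation by $1-\beta$, and conjunction by multiplication. Test that the output is $1$. This program accepts exactly one input, and all its values lie in a fixed finite set of rationals.

By Propositions 1 and 2, the associated equation is regular and determined, and has polynomially bounded integer coefficients. Proposition 2(iii) produces the input of the recovery algorithm without using the satisfying assignment.

Suppose the output of the algorithm recovers the equation. In each branch, the leaves whose output lines make an angle greater than $\pi/4$ with $\langle e_m\rangle$ form one of the sets $D_a$. This identifies the row held by the branch.

By Proposition 1(i), each bit is now stored at a known leaf, as $\langle e_2\rangle$ or $\langle e_1+e_2\rangle$. These lines are at angle $\pi/4$, so the one nearer to the output is correct. We have found the satisfying assignment. ∎

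### E. Proof of Theorem 3

**Step 1. The two equations.** Consider the program with one bit $\beta$ that computes $s_0=\beta/2$ and $s_{j+1}=s_j^2$ for $j<N$, and tests $s_N=\tau$. Put $\delta=2^{-2^N}$. For $\tau=0$ it accepts only $\beta=0$, and for $\tau=\delta$ it accepts only $\beta=1$.

The two frame systems have the same graph. They therefore give the same network, with $N\le n=O(N^2)$. Choose $h$ at which both polynomials $\chi$ are nonzero. The resulting equations $\mathcal E$ and $\mathcal E'$ are regular and determined by Proposition 2. That proposition also gives (iii), since every nonzero entry of $W$ is at least $\alpha$.

Take any relabeling of each equation, and consider the branch in which the first stores $\beta$. If the second holds the same row there, one leaf carries $\langle e_2\rangle$ in the first and $\langle e_1+e_2\rangle$ in the second. If it holds a different row, some leaf carries $\langle e_m\rangle$ in one and a line orthogonal to $e_m$ in the other. In both cases the angle is at least $\pi/4$, so no tuple recovers both equations. This proves (i).

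**Step 2. The two responses.** Write the normal forms (6) in orthonormal bases of the spaces $V_S$. By Proposition 1(ii), the bases can be chosen to agree except for two unit vectors, each of which moves by at most $\delta$. The matrices $\hat J$ then coincide, and the matrices $\hat R$ differ by at most $\sqrt2\,\delta$ in norm.

Since $\alpha b\le1/4$, there is an orthogonal $T$ with $CT=C$ such that $\tilde F=T^\top F'T$ satisfies $\|F-\tilde F\|\le\delta$.

Put $\kappa=\alpha/(9nm)$, so that $\|F\|,\|\tilde F\|\le1-\kappa$. By induction, $\|\gamma(t)\|\le1/\kappa$ for all $t$. The difference $\varepsilon(t)=\gamma(t)-T^\top\gamma'(t)$ satisfies
$$\varepsilon(0)=0,\qquad \varepsilon(t+1)=\tilde F\varepsilon(t)+(F-\tilde F)\gamma(t).$$
Hence
$$\|C\gamma(t)-C\gamma'(t)\|\le\|\varepsilon(t)\|\le\delta/\kappa^2=2^{-2^N}\mathrm{poly}(n).$$
As $n=O(N^2)$, this is at most $2^{-2^{\eta\sqrt n}}$ for some $\eta>0$ and all large $N$. ∎
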